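\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tr}{\operatorname{tr}}

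\title{Purification of Relaxed Controls for Mean-Field Problems\\
with Controlled Common Noise under a Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean-field control problems and games with common noise in which the drift, the individual volatility $\sigma$ and the common volatility $\gamma$ are bounded and may all depend on the control. Assume that the matrix $(\sigma(u),\sigma(u'),\gamma(u)-\gamma(u'))$ has full row rank whenever $u\ne u'$, as it does if $\sigma$ is nondegenerate. We prove that every relaxed solution of the controlled stochastic Fokker--Planck equation is then exactly the conditional state--control law of an ordinary control in the weak formulation. Each agent draws one random number at time zero and afterwards follows a nonanticipating feedback. For volatilities depending only on the control, the rank condition is also necessary for this to hold for every drift. For compact control sets, Lipschitz dynamics and bounded continuous costs, we deduce existence theorems without the Filippov--Roxin convexity condition. An ordinary optimal control exists if $\gamma$ is uncontrolled. If $\gamma$ is controlled, optimal controls (respectively equilibria) exist when the law enters only through separated costs that are convex (respectively monotone) in the law. The proof rests on two estimates for stochastic Fokker--Planck equations with measurable coefficients, one of which is a Krylov estimate for conditional laws.
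\end{abstract}

\noindent\textbf{MSC:} 49J55, 49N80, 60H15, 93E20.
\vspace{5pt}\\
\textbf{Keywords:} Mean-field optimal control, Common noise, Relaxed control, Purification, Krylov estimate.

\section{Introduction}

The maximum principle and dynamic programming describe an optimal control once one is available. Its existence is usually proved by relaxation. One minimizes over measure-valued controls, and then returns to an ordinary control by the Filippov--Roxin condition, which requires the attainable triples (drift, covariance, upper bound on the cost) to form a convex set. See El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{ENJ} and Haussmann and Lepeltier \cite{HL}. Without this condition, the chattering lemma gives only nearly optimal controls.

We consider this question for the conditional McKean--Vlasov equation
\begin{equation}\label{eq:mkv}
dX_t=b(t,X_t,\mu_t,u_t)\,dt+\sigma(t,X_t,\mu_t,u_t)\,dB_t+\gamma(t,X_t,\mu_t,u_t)\,dW_t .
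\end{equation}
Here $B$ is the noise of one agent, $W$ is shared by the population, and $\mu_t$ is the law of $X_t$ given the common information. For $\gamma=0$ and a nonconvex control domain, Buckdahn, Li and Ma \cite{BLM} proved a maximum principle. Cui, Nie and Wang \cite{CNW} recently connected it with dynamic programming, and gave a verification theorem for controls that need not be feedbacks and may use an initial $\sigma$-field. Spille and Stannat \cite{SS} obtained a maximum principle with common noise. These results characterize optimal controls but do not produce them. Nor can one simply select a maximizer of the Hamiltonian, since the selection changes the law on which the Hamiltonian depends. The setting of \cite{CNW} suggests the question studied here: can initial randomness take the place of convexity?

Relaxed solutions exist in considerable generality. See Lacker \cite{L15,L17} and Bahlali, Mezerdi and Mezerdi \cite{BMM} for $\gamma=0$, and Carmona, Delarue and Lacker \cite{CDL} and Djete, Possama\"i and Tan \cite{DPT} for uncontrolled $\gamma$. The exact passage to ordinary controls in \cite{BMM,CDL,L15,L17} uses convexity, as it does in the recent papers \cite{DT,LW}. On the other hand, Schmeidler \cite{Sch} showed that static games with a continuum of players have pure equilibria. For a single controlled diffusion, Borkar and Ghosh \cite{BG} used convex analysis of occupation measures to treat finitely many constraints, and Borkar \cite{Bor} showed that extreme flows of marginals correspond to Markov controls. In discrete time, Feinberg \cite{Fei} represented randomized policies as mixtures of nonrandomized ones.

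We follow this extreme point approach. With common noise it meets two obstacles. A decomposition made separately for each path of $W$ would anticipate the future. Moreover, when $\gamma$ is controlled, the noise coefficient of the stochastic Fokker--Planck equation is only measurable in $x$, so the usual removal of the noise by a stochastic flow is unavailable. Our contributions are the following; the coefficients are bounded throughout.

\begin{itemize}
\item Firstly, we prove a purification theorem (Theorem \ref{th:main}). Suppose that $(\sigma(u),\sigma(u'),\gamma(u)-\gamma(u'))$ has full row rank for $u\neq u'$. Then every relaxed control, understood as a solution of the controlled stochastic Fokker--Planck equation, is the flow of conditional laws of $(X_t,u_t)$ for an ordinary control in the weak formulation. The coefficients may be random and merely measurable, and no uniform ellipticity is needed. When the volatilities depend only on $u$, the rank condition is necessary for the conclusion to hold for all drifts (Theorem \ref{th:nec}).

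\item Secondly, we establish two estimates for stochastic Fokker--Planck equations with measurable coefficients. Theorem \ref{th:krylov} extends Krylov's $L^{d+1}$ estimate \cite{Kry80} to conditional laws and to integrands that depend on the common past. Theorem \ref{th:clos} is a qualitative counterpart, for backward stochastic operators, of Lin's estimate on second derivatives \cite{Lin}. Both come from a stochastic form of Alexandrov's contact set method, in the sliding version used by Cabr\'e \cite{Cab} and Savin \cite{Sav}. The additional idea is to let the comparison point move with the common noise.

\item Thirdly, we obtain existence theorems without convexity in the control (Theorem \ref{th:exist}). We assume the rank condition, a compact control set, Lipschitz dynamics and bounded continuous costs. An ordinary optimal control exists in the weak formulation if $\gamma$ is uncontrolled, and an ordinary weak equilibrium exists if $\sigma$ is uncontrolled as well. All three coefficients may be controlled if the law enters only through separated costs that are convex in the law (for control) or monotone (for games).

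\item Finally, we give two examples. The first shows that the initial random number cannot simply be dropped from the feedback. The second shows that a general problem with controlled $\gamma$ may have no optimal control, even if $\sigma$ is the identity.
\end{itemize}

Section \ref{sec:2} fixes the notation and states the problems. Section \ref{sec:3} proves the two estimates. Section \ref{sec:4} contains the purification and existence theorems and the examples.

\section{Preliminaries and Problem Statement}\label{sec:2}

\subsection{Preliminaries}

Fix $T>0$ and an initial law $\nu\in\cP(\R^d)$. For matrices we write $A:A'=\tr(A^\top A')$ and $|A|^2=A:A$. The symbol $D$ denotes differentiation in $x$.

An \emph{environment} is a filtered probability space $(\Omega,\cG_T,(\cG_t),\PP)$ satisfying the usual conditions, with $\cG_T$ countably generated up to null sets, together with a $d_0$-dimensional $(\cG_t)$-Brownian motion $W$. The filtration may be larger than that of $W$. Unless stated otherwise, ``progressive'' refers to $(\cG_t)$, and $\mathbb H^2$ is the space of square integrable progressive processes.

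A \emph{field} is a function of $(\omega,t,x)$ that is measurable for the product of the progressive and Borel $\sigma$-fields. Inequalities between fields are meant for a.e.\ $(\omega,t)$ and all $x$. We put $\bl=\PP(d\omega)\,dt\,dx$. For a progressive measure-valued process $\mu$, the bold letter denotes $\bmu=\PP(d\omega)\,dt\,\mu_t(\omega,dx)$.

An \emph{extension} of the environment is an extension of its probability space, with a filtration $\cF_t\supset\cG_t$ and an $(\cF_t)$-adapted $d_1$-dimensional process $B$, such that
\begin{enumerate}[(i)]
\item $\cF_t$ and $\cG_T$ are conditionally independent given $\cG_t$, for every $t$;
\item $B$ is a Brownian motion for the filtration $(\cF_t\vee\cG_T)$.
\end{enumerate}

Let $b,a,\gamma$ be fields, bounded by $K$, with values in $\R^d$, the symmetric $d\times d$ matrices and $\R^{d\times d_0}$. Assume that
\[
c:=a-\gamma\gamma^\top\ge0,
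\]
and put $L\varphi=b\cdot D\varphi+\frac12a:D^2\varphi$. A progressive $\cP(\R^d)$-valued process $\mu$ solves the \emph{stochastic Fokker--Planck equation} if, for each $\varphi\in C_c^\infty(\R^d)$ and a.e.\ $(\omega,t)$,
\begin{equation}\label{eq:fp}
\langle\mu_t,\varphi\rangle=\langle\nu,\varphi\rangle+\int_0^t\langle\mu_s,L\varphi\rangle\,ds+\int_0^t\langle\mu_s,\gamma^\top D\varphi\rangle\cdot dW_s .
\end{equation}
The right side, taken on a countable dense set of $\varphi$, defines a vaguely continuous version of $\mu$. For cutoffs $\varphi(\cdot/R)$ the right side tends to $1$ as $R\to\infty$, uniformly in $t$ in probability. Hence this version is a weakly continuous flow of probability measures, and we always use it. By approximation, \eqref{eq:fp} extends to smooth time-dependent test functions that are bounded with all their derivatives, with the additional term $\partial_t\varphi$.

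We use two known results. The first is the superposition principle of Lacker, Shkolnikov and Zhang; the dimensions of the state and the noises can be matched by adding dummy coordinates.

\begin{lemma}[Theorem 1.3 of \cite{LSZ}]\label{lem:lsz}
Let $\mu$ solve \eqref{eq:fp}, and let $c=\sigma\sigma^\top$ for a bounded field $\sigma$. Then some extension carries a continuous adapted solution of
\[
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t+\gamma(t,X_t)\,dW_t
\]
with $\Law(X_t\mid\cG_T)=\mu_t$ for all $t$.
\end{lemma}

\begin{lemma}[see Theorem 5.1 of \cite{Kry99}]\label{lem:uniq}
Suppose that all $x$-derivatives of $b,a,\gamma$ are bounded and that $c\ge\eps^2I$ for some $\eps>0$. Let $\lambda\ge0$ and $n\in\mathbb N$. If a progressive $\zeta\in L^2(\Omega\times[0,T];H^{-n}(\R^d))$ solves
\[
d\zeta=(L^*\zeta-\lambda\zeta)\,dt-\operatorname{div}(\gamma\zeta)\cdot dW,\qquad\zeta_0=0,
\]
in the sense of distributions, then $\zeta=0$.
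\end{lemma}

Next we write \eqref{eq:fp} as a family of linear constraints on $\bmu$. To $\eta\in\mathbb H^2$ we associate the c\`adl\`ag process $Y_t=\E[\int_t^T\eta_s\,ds\mid\cG_t]$. Its martingale part is square integrable, so $d\langle Y,W\rangle_t=Z_t\,dt$ with $Z\in\mathbb H^2$. Let $\cT$ be the space of finite sums
\[
\phi_t(x)=\sum_jY^j_t\varphi_j(x),
\]
where each $\varphi_j$ belongs to $C_c^\infty(\R^d)$ or is constant. Let $\cT_c$ be the subspace in which all $\varphi_j\in C_c^\infty(\R^d)$. Note that $\phi_T=0$. We set $\dot\phi=-\sum_j\eta^j\varphi_j$ and $D\phi^W=\sum_jD\varphi_j(Z^j)^\top$, and define
\begin{equation}\label{eq:op}
\cL\phi=\dot\phi+L\phi+\gamma:D\phi^W,\qquad \cN\phi=|D\phi|+|D^2\phi|+|D\phi^W| .
\end{equation}
Suppose that $dX=\hat b\,dt+\hat\sigma\,dB'+\hat\gamma\,dW$ with bounded adapted coefficients, on the product of the environment with an independent Brownian motion $B'$. The ordinary product rule shows that
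\begin{equation}\label{eq:ito}
\phi_t(X_t)-\int_0^t\Big[\dot\phi+\hat b\cdot D\phi+\tfrac12(\hat\sigma\hat\sigma^\top+\hat\gamma\hat\gamma^\top):D^2\phi+\hat\gamma:D\phi^W\Big](s,X_s)\,ds
\end{equation}
is a martingale.

\begin{lemma}\label{lem:dual}
Let $z,A,\Gamma\in\mathbb H^2$ and $z_0\in\R$. Then $z_t=z_0+\int_0^tA_s\,ds+\int_0^t\Gamma_s\cdot dW_s$ a.e.\ if and only if
\[
\E\int_0^T(-\eta z+YA+Z\cdot\Gamma)\,dt=-z_0\,\E Y_0\qquad\text{for all }\eta\in\mathbb H^2 .
\]
Consequently, a progressive $\cP(\R^d)$-valued process $\mu$ solves \eqref{eq:fp} if and only if
\begin{equation}\label{eq:lin}
\int\cL\phi\,d\bmu=-\E\langle\nu,\phi_0\rangle\qquad\text{for all }\phi\in\cT_c .
\end{equation}
In that case \eqref{eq:lin} holds for all $\phi\in\cT$.
\end{lemma}

\begin{proof}
Let $\hat z$ be the It\^o process on the right side. The product rule for $Y\hat z$ and $Y_T=0$ give the displayed identity with $\hat z$ in place of $z$. It therefore holds for $z$ exactly when $z-\hat z$ is orthogonal to $\mathbb H^2$. For the remaining assertions, take $z_t=\langle\mu_t,\varphi\rangle$.
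\end{proof}

\subsection{Problem Statement}

We first treat a system with random coefficients, which is what \eqref{eq:mkv} becomes when the flow $\mu$ is frozen. Fix an environment and a Polish space $U$. Let $b,\sigma,\gamma$ be bounded functions of $(\omega,t,x,u)$, measurable for the product of the progressive and Borel $\sigma$-fields. Put $a=\sigma\sigma^\top+\gamma\gamma^\top$, and let $\cL^u$ be the operator \eqref{eq:op} with the coefficients evaluated at $u$.

\begin{definition}\label{def:controls}
An \emph{ordinary control} consists of an extension, an $(\cF_t)$-progressive $U$-valued process $u$, and a continuous adapted process $X$ such that
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dB_t+\gamma(t,X_t,u_t)\,dW_t,\qquad\Law(X_0\mid\cG_T)=\nu .
\end{equation}
A \emph{relaxed control} is a progressive $\cP(\R^d\times U)$-valued process $m$ such that
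\begin{equation}\label{eq:rel}
\int\cL^u\phi\,d\bm m=-\E\langle\nu,\phi_0\rangle\qquad\text{for all }\phi\in\cT_c .
\end{equation}
We denote by $\cR$ the convex set of relaxed controls, identified up to $d\PP\,dt$-null sets.
\end{definition}

Disintegrate $m_t=\mu_t(dx)\,q_{t,x}(du)$, and denote $q$-averages by a bar. By Lemma \ref{lem:dual}, \eqref{eq:rel} says that $\mu$ solves \eqref{eq:fp} with coefficients $(\bar b,\bar a,\bar\gamma)$. For an ordinary control, a progressive version of $m_t=\Law(X_t,u_t\mid\cG_T)$ belongs to $\cR$. To see this, apply It\^o's formula to $\varphi(X_t)$ and condition on $\cG_T$, using the two properties of an extension.

\begin{assumption}\label{ass:rank}
For all values of the other arguments and all $u\ne u'$, the matrix $(\sigma(u),\sigma(u'),\gamma(u)-\gamma(u'))$ has rank $d$. Equivalently,
\[
\Sigma(u,u'):=\sigma\sigma^\top(u)+\sigma\sigma^\top(u')+(\gamma(u)-\gamma(u'))(\gamma(u)-\gamma(u'))^\top>0 .
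\]
\end{assumption}

The assumption holds if $\sigma\sigma^\top>0$. It can also hold with $\sigma=0$, for instance when $d=1$ and $u\mapsto\gamma(u)$ is injective. We use it through the identity
\begin{equation}\label{eq:cbar}
\bar c:=\bar a-\bar\gamma\bar\gamma^\top=\frac12\iint\Sigma(u,u')\,q(du)\,q(du'),
\end{equation}
which shows that $\bar c>0$ wherever $q$ is not a Dirac mass.

For the mean-field problems, the coefficients and the running cost $f$ are deterministic functions of $(t,x,\mu,u)$, and the terminal cost $h$ is a function of $(x,\mu)$. We equip $\cP_1(\R^d)$ with the Wasserstein distance $\mathcal W_1$.

\begin{assumption}\label{ass:mf}
The set $U$ is a compact subset of a Euclidean space, and $\nu$ has a finite second moment. The functions $b,\sigma,\gamma,f,h$ are bounded and continuous, and $b,\sigma,\gamma$ are uniformly Lipschitz in $(x,\mu)\in\R^d\times\cP_1(\R^d)$.
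\end{assumption}

Given an environment, a continuous adapted flow $\mu$, and an ordinary control for the coefficients frozen along $\mu$, set
\[
J(\mu;u)=\E\Big[\int_0^Tf(t,X_t,\mu_t,u_t)\,dt+h(X_T,\mu_T)\Big].
\]
The pair $(\mu,u)$ is \emph{consistent} if $\mu_t=\Law(X_t\mid\cG_T)$ for all $t$.

\medskip
\noindent\textbf{Problem (C).} Minimize $J(\mu;u)$ over all environments and all consistent pairs.

\smallskip
\noindent\textbf{Problem (G).} Find an environment and a consistent pair $(\mu,u)$ such that $u$ minimizes $J(\mu;\cdot)$ among all ordinary controls in this environment for the coefficients frozen along $\mu$.

\section{Estimates for Stochastic Fokker--Planck Equations}\label{sec:3}

In this section there is no control. The process $\mu$ solves \eqref{eq:fp} with measurable fields $b,a,\gamma$, bounded by $K$, and $c\ge0$.

\subsection{Regularization}

We mollify the solution together with the equation, as Figalli \cite{Fig} does in the deterministic case. Let $\Psi(x)=\sqrt{1+|x|^2}$. Let $p_t$ be the convolution of the probability density proportional to $e^{-\Psi}$ with the Gaussian law $N(0,tI)$. Then $|D^kp_t|\le C_kp_t$ for every $k$. For $\eps\in(0,1]$ put $p^\eps_t=\eps^{-d}p_t(\cdot/\eps)$ and
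\[
\rho_t=p_t^\eps*\mu_t,\qquad [F]_\eps=\frac{p_t^\eps*(F\mu_t)}{\rho_t},\qquad
b^\eps=[b]_\eps,\quad\gamma^\eps=[\gamma]_\eps,\quad a^\eps=[a]_\eps+\eps^2I .
\]
These coefficients are bounded uniformly in $\eps$. For fixed $\eps$, all their $x$-derivatives are bounded. By Jensen's inequality,
\begin{equation}\label{eq:ceps}
c^\eps:=a^\eps-\gamma^\eps(\gamma^\eps)^\top\ge[c]_\eps+\eps^2I .
\end{equation}
Let $\cL^\eps$ be the corresponding operator, and let $\brho=\rho\,\bl$. Test \eqref{eq:fp} with $p^\eps_t*\varphi$ and use $\partial_tp^\eps=\frac{\eps^2}{2}\Delta p^\eps$. This shows that $\rho$ solves the equation with the new coefficients and the deterministic initial density $\rho_0$. Hence
\begin{equation}\label{eq:lineps}
\int\cL^\eps\phi\,d\brho=-\E\langle\rho_0,\phi_0\rangle,\qquad\phi\in\cT .
\end{equation}
The fields $\dot\phi,D\phi,D^2\phi,D\phi^W$ are bounded and Lipschitz in $x$, with constants in $\mathbb H^2$. So $\rho\,\cL^\eps\phi-p^\eps*((\cL\phi)\mu)$ is $O(\eps)$ in $L^1(\bl)$, and
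\begin{equation}\label{eq:comm}
\|\cL^\eps\phi\|_{L^1(\brho)}\le\|\cL\phi\|_{L^1(\bmu)}+C_\phi\,\eps .
\end{equation}

\begin{lemma}\label{lem:res}
Fix $\eps$ and $\lambda\ge0$.
\begin{enumerate}[(i)]
\item If $v\in\cT$ and $(\lambda-\cL^\eps)v\ge0$, then $v\ge0$.
\item Let $F\ge0$ be a field that is continuous in $x$, vanishes outside a fixed ball, and satisfies $\sup_xF\in\mathbb H^2$. For every $\tau>0$ there are $w\in\cT$ and $0\le e\in\mathbb H^2$ such that
\[
F\le(\lambda-\cL^\eps)w\le F+e,\qquad\E\int_0^Te_t\,dt\le\tau,\qquad\lambda\int w\,d\brho\le\int F\,d\brho+\tau .
\]
\item For $\phi\in\cT_c$ we have $\|\phi\|_{L^1(\brho)}\le T\|\cL^\eps\phi\|_{L^1(\brho)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The coefficients $b^\eps,(c^\eps)^{1/2},\gamma^\eps$ are Lipschitz in $x$. Let $X$ solve the corresponding equation from $(t,x)$, driven by $W$ and an independent Brownian motion. By \eqref{eq:ito},
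\[
v_t(x)=\E\Big[\int_t^T\exp(-\lambda(s-t))\,(\lambda-\cL^\eps)v(s,X_s)\,ds\Bigm|\cG_t\Big]\ge0 .
\]

(ii) Fix $n>d/2$. Suppose that a progressive $\zeta\in L^2(\Omega\times[0,T];H^{-n})$ annihilates $(\lambda-\cL^\eps)\cT_c$. Lemma \ref{lem:dual}, applied to $z_t=\langle\zeta_t,\varphi\rangle$ with $z_0=0$, shows that $\zeta$ solves the equation of Lemma \ref{lem:uniq}. Thus $\zeta=0$. Hence $(\lambda-\cL^\eps)\cT_c$ is dense among the progressive elements of $L^2(\Omega\times[0,T];H^n)$, and therefore among those of $L^2(\Omega\times[0,T];C_0(\R^d))$.

Choose $w'\in\cT_c$ such that $e':=\sup_x|(\lambda-\cL^\eps)w'-F|$ satisfies $\E\int_0^Te'_t\,dt\le\tau/2$. The process
\[
Y_t=\E\Big[\int_t^T\exp(-\lambda(s-t))\,e'_s\,ds\Bigm|\cG_t\Big]
\]
belongs to $\cT$ and satisfies $(\lambda-\cL^\eps)Y=e'$. Take $w=w'+Y$ and $e=2e'$. The last inequality follows from \eqref{eq:lineps}, since $w_0\ge0$ by the formula in (i).

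(iii) Apply (ii) with $\lambda=0$ and $F=|\cL^\eps\phi|$. By (i), $|\phi|\le w$. The field $tw_t$ belongs to $\cT$, and $\cL^\eps(tw)=w+t\cL^\eps w$. So \eqref{eq:lineps} gives $\int w\,d\brho\le T(\int F\,d\brho+\tau)$. Let $\tau\to0$.
\end{proof}

\subsection{A Stochastic Contact Inequality}

For $y\in\R^d$ define
\[
\Pi_y(x)=\Psi(x)-\Psi(y)-D\Psi(y)\cdot(x-y),\qquad\pi(dy)=\det D^2\Psi(y)\,dy .
\]
The function $\Pi_y$ is nonnegative and coercive, $\Pi_y(y)=0$, and $\Pi_y(0)\le1$. The map $D\Psi$ is a diffeomorphism onto the open unit ball, and $0<D^2\Psi\le I$. Hence $\pi(dy)\le dy$, and the total mass of $\pi$ is the volume $\omega_d$ of the unit ball.

For $v\in\cT$ put
\[
\tilde v_t(y)=\min_x\{v_t(x)+\Pi_y(x)\},\qquad H=D^2(v+\Psi),\qquad Q=H\gamma^\eps+Dv^W .
\]
Let $x^*_t(y)$ be the lexicographically smallest minimizer, which is a field in $(\omega,t,y)$. At $x^*_t(y)$ we have
\[
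D(v+\Psi)=D\Psi(y),\qquad|Dv|\le2,\qquad H\ge0 .
\]
Thus $x_t^*(y)$ is a preimage of $D\Psi(y)$ under $D(v_t+\Psi)$. The area formula gives, for every $(\omega,t)$ and every Borel $G\ge0$,
\begin{equation}\label{eq:area}
\int G(x_t^*(y))\,\pi(dy)\le\int_{\{H\ge0\}}G\det H\,dx .
\end{equation}

\begin{lemma}\label{lem:contact}
There is $C_0=C_0(d,K,T)$ such that, for all $\eps\in(0,1]$, $v\in\cT$, $y\in\R^d$ and $\delta\in(0,\infty]$,
\begin{equation}\label{eq:contact}
\E\int_0^T\one_{\{\tilde v_t(y)<\delta\}}\Big[\frac12c^\eps:H+\frac{|Q|}{1+|H|}-\cL^\eps v\Big](t,x^*_t(y))\,dt\le\E[\tilde v_0(y)\wedge\delta]+C_0 .
\end{equation}
\end{lemma}

\begin{proof}
We omit $y$. For a matrix $g$ put
\[
\Xi_s(x;g)=\dot v_s(x)+\tfrac12gg^\top:H_s(x)+g:Dv^W_s(x).
\]
Let $(g_t)$ be a bounded progressive process. For $s\ge t$, use the comparison point $X^t_s=x^*_t+g_t(W_s-W_t)$. Then $\tilde v_s\le(v_s+\Pi_y)(X^t_s)$, with equality at $s=t$. On $\{\tilde v_t\ge\delta\}$ we have $\tilde v_s\wedge\delta\le\tilde v_t\wedge\delta$. Therefore \eqref{eq:ito} and It\^o's formula for $\Pi_y$ give, for $0<r\le T-t$,
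\[
\E[\tilde v_{t+r}\wedge\delta]-\E[\tilde v_t\wedge\delta]\le\E\Big[\one_{\{\tilde v_t<\delta\}}\int_t^{t+r}\Xi_s(X^t_s;g_t)\,ds\Big].
\]
Divide by $r$, integrate over $t\in[0,T-r]$, and let $r\downarrow0$. The left side tends to $-\E[\tilde v_0\wedge\delta]$, because $\tilde v$ is right continuous, $|\tilde v_t|\le\sup_x|v_t|$, and $\E\sup_x|v_t|\to0$ as $t\uparrow T$.

On the right side we may replace $\Xi_s$ by $\Xi_t$. Indeed, time translation is continuous in $L^1$ for the finitely many processes $\eta^j,Y^j,Z^j$ that define $v$. Replacing then $X_s^t$ by $x_t^*$ costs $O(\sqrt r)$. Hence
\begin{equation}\label{eq:contact0}
-\E[\tilde v_0\wedge\delta]\le\E\int_0^T\one_{\{\tilde v_t<\delta\}}\,\Xi_t(x_t^*;g_t)\,dt .
\end{equation}
Now evaluate all fields at $(t,x_t^*)$ and choose
\[
g=\gamma^\eps+\vartheta,\qquad\vartheta=-\frac{Q}{|Q|(1+|H|)},
\]
with $\vartheta=0$ if $Q=0$. Expanding $gg^\top$ and using the definition of $\cL^\eps$, we find
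\[
\Xi=\cL^\eps v-\frac12c^\eps:H-\frac{|Q|}{1+|H|}+\Big(\frac12a^\eps:D^2\Psi-b^\eps\cdot Dv+\frac12\vartheta\vartheta^\top:H\Big).
\]
The last bracket is bounded by a constant depending only on $d$ and $K$. Insert this in \eqref{eq:contact0}.
\end{proof}

\subsection{Krylov's Estimate for Conditional Laws}

\begin{theorem}\label{th:krylov}
Let $\mu$ solve \eqref{eq:fp} with measurable coefficients bounded by $K$ and $c\ge0$. There is $C=C(d,K,T)$ such that every field $F\ge0$ satisfies
\begin{equation}\label{eq:krylov}
\int(\det c)^{\frac1{d+1}}F\,d\bmu\le C\,\|F\|_{L^{d+1}(\bl)} .
\end{equation}
In particular, the restriction of $\bmu$ to $\{\det c>0\}$ is absolutely continuous with respect to $\bl$.
\end{theorem}

\begin{proof}
First let $F$ be bounded and as in Lemma \ref{lem:res}(ii). Take $w$ from that lemma with $\lambda=0$ and $\tau=1$. Apply Lemma \ref{lem:contact} to $v=-w$ with $\delta=\infty$. Since $\tilde v_0(y)\le1-w_0(0)$ and $\cL^\eps v\le F+e$, we obtain
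\[
\E w_0(0)\le2+C_0+\E\int_0^T\Big(F-\frac12c^\eps:H\Big)^+(t,x_t^*(y))\,dt .
\]
For $H\ge0$, the arithmetic--geometric mean inequality gives $\det c^\eps\det H\le(c^\eps:H/d)^d$. Hence
\[
\Big(F-\frac12c^\eps:H\Big)^+\det H\le\Big(\frac2d\Big)^d\frac{F^{d+1}}{\det c^\eps}.
\]
Average over $y$ with respect to $\pi/\omega_d$ and use \eqref{eq:area}. This bounds $\E w_0(0)$, and translating $\Psi$ gives the same bound for $\E w_0(x)$ at every $x$. By \eqref{eq:lineps},
\[
\int F\,d\brho\le\E\langle\rho_0,w_0\rangle\le C'\Big(1+\int\frac{F^{d+1}}{\det c^\eps}\,d\bl\Big),\qquad C'=C'(d,K,T).
\]
Take $F=\kappa\chi\,(\rho\det c^\eps)^{1/d}$, where $\chi=\chi(x)\in[0,1]$ is a continuous cutoff and $C'\kappa^d=1/2$. The last integral can then be absorbed in the left side. Letting $\chi\uparrow1$ gives
\[
\int(\det c^\eps)^{1/d}\rho^{1+1/d}\,d\bl\le2C'/\kappa .
\]
The function $\det^{1/(d+1)}$ is concave and increasing on nonnegative matrices. So \eqref{eq:ceps} yields
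\[
p^\eps*\big((\det c)^{\frac1{d+1}}\mu\big)\le(\det c^\eps)^{\frac1{d+1}}\rho ,
\]
and the right side is bounded in $L^{(d+1)/d}(\bl)$ uniformly in $\eps$. H\"older's inequality and $\eps\to0$ prove \eqref{eq:krylov} for bounded fields that are Lipschitz and compactly supported in $x$. The general case follows by density in $L^{d+1}(\bmu+\bl)$ and monotone convergence.
\end{proof}

\subsection{A Bound on the Derivatives of Test Fields}

The next theorem says that, where $c$ is nondegenerate, the derivatives of $\phi$ cannot blow up while $\cL\phi$ tends to zero.

\begin{theorem}\label{th:clos}
Let $\mu$ be as in Theorem \ref{th:krylov}. If $\phi_k\in\cT_c$ and $\|\cL\phi_k\|_{L^1(\bmu)}\to0$, then
\[
\liminf_{k\to\infty}\cN\phi_k<\infty\qquad\bmu\text{-a.e. on }\{\det c>0\}.
\]
\end{theorem}

\begin{proof}
Suppose not. By Theorem \ref{th:krylov}, there are $\kappa,R>0$ and a measurable set $S\subset\{|x|\le R\}$ with $\bl(S)>0$ such that
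\[
\bmu\ge\kappa\one_S\,\bl,\qquad c\ge\kappa I\ \text{ on }S,\qquad\cN\phi_k\to\infty\ \text{ on }S .
\]

\emph{Step 1: choice of parameters.} Let $\bm\pi=\PP(d\omega)\,dt\,\pi(dy)$ and $s_0=\bm\pi(S)>0$. Put
\[
C_1=1+C_0+T,\qquad M=4C_1\omega_d/s_0,\qquad M_0=4M/\kappa,
\]
and $M_1=2+\sqrt d+(1+K)M_0+M(1+M_0)$. Fix $\tau>0$ so small that
\begin{equation}\label{eq:tau}
\Big(5+\frac{16M+4}{\kappa}\Big)\tau\le\frac{s_0}4,\qquad3M_0^d\,\tau<\frac{s_0}2 .
\end{equation}
We make the following choices in the order listed.
\begin{enumerate}[(a)]
\item Choose a field $0\le\chi\le1$, uniformly Lipschitz in $x$ and supported in a fixed ball, with $\|\chi-\one_S\|_{L^1(\bmu+\bl)}\le\tau$.
\item Choose $\delta\in(0,1]$ such that $|y|\le R$ and $\Pi_y(x)<\delta$ imply $|\chi_t(x)-\chi_t(y)|\le1/4$. This is possible because $\Psi$ is strictly convex. Put $\lambda=1/\delta$.
\item Choose $\phi=\phi_k$ with $k$ so large that
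\[
(1+\lambda T)\|\cL\phi\|_{L^1(\bmu)}<\tau,\qquad\int_S\Big(1\wedge\frac{2M_1}{\cN\phi}\Big)d\bl\le\tau .
\]
\item Choose $\eps$ so small that
\[
\|(\lambda-\cL^\eps)\phi\|_{L^1(\brho)}\le\tau,\qquad\|p^\eps*\one_S-\one_S\|_{L^1(\bl)}\le\tau,\qquad\int_{S^c}p^\eps*\chi\,d\bmu\le2\tau .
\]
The first bound can be achieved by (c), \eqref{eq:comm} and Lemma \ref{lem:res}(iii).
\end{enumerate}

\emph{Step 2: a supersolution.} The field $\beta=[\one_{S^c}]_\eps$ is continuous in $x$. By \eqref{eq:ceps} and (d),
\begin{equation}\label{eq:beta}
c^\eps\ge\kappa(1-\beta)I,\qquad\int\chi\beta\,d\brho\le2\tau .
\end{equation}
Apply Lemma \ref{lem:res}(ii) to
\[
F=4M\chi\beta+|(\lambda-\cL^\eps)\phi| .
\]
The first term will keep contact points away from the region where $c^\eps$ degenerates. We obtain $w\in\cT$ with $\lambda\int w\,d\brho\le(8M+2)\tau$, and $w\ge|\phi|$ by Lemma \ref{lem:res}(i). For $z\in[0,1]$, the field $v^z=w+z\phi$ satisfies
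\begin{equation}\label{eq:super}
0\le v^z\le2w,\qquad(\lambda-\cL^\eps)v^z\ge4M\chi\beta .
\end{equation}
Since $\rho\ge\kappa\,p^\eps*\one_S$, Markov's inequality and (d) give
\[
\bl(S\cap\{2w\ge\delta\})\le\tau+\frac{2\lambda}{\kappa}\int w\,d\brho\le\Big(1+\frac{16M+4}{\kappa}\Big)\tau .
\]
Also $\bl(S\cap\{\chi<3/4\})\le4\tau$ by (a). As $\bm\pi\le\bl$, it follows from \eqref{eq:tau} that
\[
A:=S\cap\{2w<\delta,\ \chi\ge3/4\}\quad\text{satisfies}\quad\bm\pi(A)\ge3s_0/4 .
\]

\emph{Step 3: the contact points.} Fix $z$ and apply Lemma \ref{lem:contact} to $v=v^z$. If $\tilde v_t(y)<\delta$, then $v_t(x^*)$ and $\Pi_y(x^*)$ are both less than $\delta$, since both are nonnegative. In particular $\lambda v_t(x^*)\le1$. Thus \eqref{eq:contact} and \eqref{eq:super} give
\[
\int\one_{\{\tilde v<\delta\}}\Big[\frac12c^\eps:H+\frac{|Q|}{1+|H|}+4M\chi\beta\Big](t,x_t^*(y))\,d\bm\pi\le C_1\omega_d .
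\]
The three terms in the bracket are nonnegative. On $A$ we have $\tilde v_t(y)\le v_t(y)<\delta$. By the choice of $M$, the bracket is therefore at most $M$ on a subset $A_z\subset A$ with $\bm\pi(A_z)\ge s_0/2$.

Let $(\omega,t,y)\in A_z$, and evaluate all fields at $x^*_t(y)$. By (b), $\chi\ge1/2$. Hence $\beta\le1/2$, and $c^\eps\ge\frac\kappa2I$ by \eqref{eq:beta}. It follows that $|H|\le\tr H\le M_0$ and $|Q|\le M(1+M_0)$. Consequently $\cN v\le M_1$ and $\det H\le M_0^d$. Define
\[
\Gamma_z=\{\chi\ge1/2,\ \cN(w+z\phi)\le M_1\}.
\]
Applying \eqref{eq:area} to the indicator of $\Gamma_z\cap\{\det H\le M_0^d\}$, we obtain
\begin{equation}\label{eq:lower}
s_0/2\le M_0^d\,\bl(\Gamma_z)\qquad\text{for every }z\in[0,1].
\end{equation}

\emph{Step 4: integration in $z$.} By (a), $\bl(\Gamma_z\setminus S)\le2\tau$. At a fixed $(\omega,t,x)$, the map $\cN$ is a seminorm. So the set of $z$ for which this point lies in $\Gamma_z$ has diameter at most $2M_1/\cN\phi$. By Fubini's theorem and (c),
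\[
\int_0^1\bl(\Gamma_z)\,dz\le3\tau .
\]
Together with \eqref{eq:lower}, this contradicts \eqref{eq:tau}.
\end{proof}

\section{Purification and Existence of Optimal Controls}\label{sec:4}

We return to the controlled system \eqref{eq:sde}, with a Polish control space and bounded measurable random coefficients. The first theorem does not use Assumption \ref{ass:rank}.

\begin{theorem}\label{th:extreme}
Let $m_t=\mu_t(dx)\,q_{t,x}(du)$ be an extreme point of $\cR$. Then $q$ is a Dirac mass $\bmu$-a.e.\ on $\{\det\bar c>0\}$.
\end{theorem}

\begin{proof}
We first show, by the argument of Douglas \cite{Dou}, that $\{\cL^u\phi:\phi\in\cT_c\}$ is dense in $L^1(\bm m)$. Otherwise some nonzero $g\in L^\infty(\bm m)$ with $|g|\le1$ annihilates this space. Take $\phi=Y\varphi(\cdot/R)$ with a cutoff $\varphi$, and let $R\to\infty$. This gives $\E\int_0^T\eta_t\langle m_t,g\rangle\,dt=0$ for all $\eta\in\mathbb H^2$, so $\langle m_t,g\rangle=0$ a.e. Hence $(1+g)m$ and $(1-g)m$ are distinct elements of $\cR$ with midpoint $m$, a contradiction.

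Let $\iota:U\to[0,1]$ be Borel and injective, and put $\psi=\iota(u)-\int\iota\,dq$. Choose $\phi_k\in\cT_c$ with
\[
\|\cL^u\phi_k-k\psi\|_{L^1(\bm m)}\le2^{-k}.
\]
Let $\bar\cL$ be the operator with the averaged coefficients. Since $\psi$ has $q$-average zero, $\|\bar\cL\phi_k\|_{L^1(\bmu)}\le2^{-k}$. Hence
\[
(\cL^u-\bar\cL)\phi_k-k\psi\to0\qquad\bm m\text{-a.e.}
\]
The term $\dot\phi_k$ cancels in this difference, so $|(\cL^u-\bar\cL)\phi_k|\le C\,\cN\phi_k$. Where $q$ is not a Dirac mass, $q(\psi\ne0)>0$. Thus $\cN\phi_k\to\infty$ $\bmu$-a.e.\ on that set. Now apply Theorem \ref{th:clos} to $\mu$ and $\bar\cL$.
\end{proof}

\begin{theorem}[Purification]\label{th:main}
Let $U$ be Polish, and let $b,\sigma,\gamma$ be bounded and measurable and satisfy Assumption \ref{ass:rank}. Let $m\in\cR$ have state marginal $\mu$. Then there are a $U$-valued map $\alpha(\theta,\omega,t,x)$, measurable for the product of the Borel and progressive $\sigma$-fields, and an ordinary control of the form
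\[
u_t=\alpha(\Theta,\omega,t,X_t),
\]
such that, almost surely,
\[
\Law(X_t,u_t\mid\cG_T)=m_t\ \text{ for a.e. }t,\qquad\Law(X_t\mid\cG_T)=\mu_t\ \text{ for all }t .
\]
Here $\Theta$ is $\cF_0$-measurable and uniform on $[0,1]$, and $\Theta$, $X_0$, $B$ and $\cG_T$ are independent. In particular, the flows of conditional state--control laws of ordinary controls form exactly the convex set $\cR$.
\end{theorem}

\begin{proof}
\emph{Step 1: decomposition.} Let $\mathsf K$ be the product of $\R^d\cup\{\infty\}$, a metric compactification of $U$, and a closed ball containing all values of $(b,a,\gamma)$. Consider the separable Banach space of progressive elements of $L^1(\Omega\times[0,T];C(\mathsf K))$. The progressive $\cP(\mathsf K)$-valued processes form a convex, weak-$*$ compact and metrizable subset of its dual.

For $\phi\in\cT_c$, regard $\cL\phi$ in \eqref{eq:op} as a function of the independent variables $(x,b,a,\gamma)$, equal to zero at $x=\infty$. It belongs to this Banach space. So the constraints \eqref{eq:rel} define a compact convex set $\widehat\cR$. The map
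\[
(x,u)\mapsto\big(x,u,(b,a,\gamma)(\omega,t,x,u)\big)
\]
identifies $\cR$ with those elements of $\widehat\cR$ that are carried by its range. This range is a measurable subset of $\Omega\times[0,T]\times\mathsf K$.

By Choquet's theorem \cite{Phe}, a point of a metrizable compact convex set is the barycenter of a probability measure on the extreme points. Writing that measure as an image of Lebesgue measure, we get
\begin{equation}\label{eq:choquet}
\bm m=\int_0^1\bm m^\theta\,d\theta ,
\end{equation}
with each $m^\theta$ extreme in $\widehat\cR$. By a monotone class argument, this is an identity of measures. Therefore, for a.e.\ $\theta$, the process $m^\theta$ is carried by the above range, and is an extreme point of $\cR$. By Theorem \ref{th:extreme}, \eqref{eq:cbar} and Assumption \ref{ass:rank}, its control kernel is a Dirac mass $\bmu^\theta$-a.e.

Disintegrate the measure $d\theta\,\bm m^\theta$, first in $x$ given $(\theta,\omega,t)$ and then in $u$ given $(\theta,\omega,t,x)$. For a.e.\ $\theta$, this is a disintegration of $\bm m^\theta$. We thus obtain jointly measurable $\mu^\theta_t$ and $\alpha$ with
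\[
m^\theta_t=\mu^\theta_t(dx)\,\delta_{\alpha(\theta,\omega,t,x)}(du)\qquad\text{for a.e. }(\theta,\omega,t).
\]

\emph{Step 2: realization.} Put $\hat\mu_t=d\theta\,\mu_t^\theta(dx)$, a progressive flow of probability measures on $\R^{1+d}$. Multiply \eqref{eq:rel} for $m^\theta$ by a smooth function of $\theta$ and integrate in $\theta$. Sums of product test functions are dense in $C^2_c(\R^{1+d})$. By Lemma \ref{lem:dual}, $\hat\mu$ therefore solves \eqref{eq:fp} on $\R^{1+d}$ with initial law $d\theta\otimes\nu$. The coefficients vanish in the $\theta$-direction, and in the $x$-direction they are those of \eqref{eq:sde} evaluated at $u=\alpha$.

Lemma \ref{lem:lsz} provides a process $(\Theta,X_t)$ with conditional laws $\hat\mu_t$. Its first component is constant in time, and $X$ solves \eqref{eq:sde} with the stated control. The assertions on the conditional laws follow from \eqref{eq:choquet} and from continuity in $t$. The independence follows from $\hat\mu_0=d\theta\otimes\nu$ and property (ii) of an extension.
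\end{proof}

\begin{remark}
The weak formulation is needed. Take $d=1$, $b=\gamma=0$, $\sigma=u\in\{-1,1\}$ and $\nu=\delta_0$. Let $m_t$ be the law of $(\xi,\operatorname{sgn}\xi)$ with $\xi\sim N(0,t)$. Any realization of $m$ solves Tanaka's equation $dX=\operatorname{sgn}(X)\,dB$, which has no strong solution.
\end{remark}

The rank condition is sharp in the following sense.

\begin{theorem}\label{th:nec}
Let $\sigma$ and $\gamma$ be bounded Borel functions of $u$ alone, and let $\nu=\delta_0$. Then Assumption \ref{ass:rank} holds if and only if, for every bounded Borel drift $b(u)$, every element of $\cR$ is the flow of conditional state--control laws of an ordinary control.
\end{theorem}

\begin{proof}
One direction is Theorem \ref{th:main}. For the other, suppose that the assumption fails. There are then $u^+\neq u^-$ and a unit vector $\mathsf e$ with
\[
\sigma(u^\pm)^\top\mathsf e=0,\qquad\gamma(u^+)^\top\mathsf e=\gamma(u^-)^\top\mathsf e .
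\]
Choose a drift with $b(u^\pm)=\pm\mathsf e$, and let $q=\frac12(\delta_{u^+}+\delta_{u^-})$. Then $m_t=N(\bar\gamma W_t,t\bar c)\otimes q$ belongs to $\cR$, and $\bar c\,\mathsf e=0$.

A control realizing $m$ takes only the values $u^\pm$, and its state satisfies $\mathsf e\cdot X_t=\mathsf e\cdot\bar\gamma W_t$. But \eqref{eq:sde} gives
\[
\mathsf e\cdot X_t-\mathsf e\cdot\bar\gamma W_t=\int_0^t\mathsf e\cdot b(u_s)\,ds ,
\]
and the integrand has absolute value $1$. This is a contradiction.
\end{proof}

We now turn to the mean-field problems. Call the model \emph{separated} if $b,\sigma,\gamma$ do not depend on $\mu$ and $f=f_0(t,x,u)+f_1(t,x,\mu)$. A function $g(x,\mu)$ is \emph{monotone} if $\langle\mu-\mu',g(\cdot,\mu)-g(\cdot,\mu')\rangle\ge0$ for all $\mu,\mu'$.

\begin{theorem}\label{th:exist}
Let Assumptions \ref{ass:rank} and \ref{ass:mf} hold.
\begin{enumerate}[(i)]
\item If $\gamma$ does not depend on $u$, then Problem (C) has a solution.
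\item If neither $\sigma$ nor $\gamma$ depends on $u$, then Problem (G) has a solution.
\item Suppose that the model is separated, and that $\mu\mapsto\langle\mu,f_1(t,\cdot,\mu)\rangle$ and $\mu\mapsto\langle\mu,h(\cdot,\mu)\rangle$ are convex. Then, in every prescribed environment, $J$ attains its minimum over the consistent pairs.
\item Suppose that the model is separated, and that $f_1(t,\cdot,\cdot)$ and $h$ are monotone. Then Problem (G) has a solution in every prescribed environment.
\end{enumerate}
In each case the control can be taken of the form given in Theorem \ref{th:main}. In (iii) and (iv), all of $b,\sigma,\gamma$ may depend on $u$, and $(\cG_t)$ may be the filtration of $W$.
\end{theorem}

\begin{proof}
The cost of a control depends only on its flow of conditional state--control laws, so it is defined for relaxed controls too. By Theorem \ref{th:main}, applied to the frozen coefficients, it suffices in each case to find a relaxed solution.

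(i) We use the standard compactness argument; compare \cite{DPT,L17}. Take a minimizing sequence with conditional laws $m^n$ and $\mu^n$. Since the coefficients are bounded,
\begin{equation}\label{eq:mom}
\E\sup_t\langle\mu^n_t,|x|^2\rangle\le C,\qquad\E\,\mathcal W_1(\mu^n_t,\mu^n_s)^4\le C|t-s|^2 .
\end{equation}
Hence the laws of $(W^n,\mu^n,m_t^n\,dt)$ are tight. Here $\mu^n$ lies in $C([0,T];\cP_1(\R^d))$, and the last component is a finite measure on $[0,T]\times\R^d\times U$.

Let $(W,\mu,m)$ be a limit in law. Give its canonical space the augmented filtration generated by the restrictions of the three components to $[0,t]$. Independence of increments passes to the limit, so this is an environment. The measure $m$ has a progressive disintegration $m_t\,dt$ with state marginal $\mu_t$.

The cost and the $ds$-integral in \eqref{eq:fp} are continuous functions of $(\mu,m)$. Because $\gamma$ is uncontrolled, the stochastic integrand is a bounded continuous function of $(s,\mu_s)$. So the stochastic integrals converge jointly in law as well \cite[Theorem 2.2]{KP}. Thus $m$ is a relaxed control for the coefficients frozen along $\mu$, and its cost equals the infimum.

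(ii) Carmona, Delarue and Lacker \cite[Theorem 3.2]{CDL} prove that a weak equilibrium with a measure-valued control exists when both volatilities are uncontrolled. Their hypotheses follow from Assumption \ref{ass:mf}, with $p=1$, $p'=2$ and $p_\sigma=0$. Their theorem gives an environment, a flow $\mu$, and a state $X$ with a $\cP(U)$-valued control $\Lambda$ on an extension. Moreover $\mu_t=\Law(X_t\mid\cG_T)$, and no control on any extension has a smaller cost against $\mu$. Take $m_t=\E[\delta_{X_t}\otimes\Lambda_t\mid\cG_T]$.

For (iii) and (iv), fix the environment. The set $\cR$ does not depend on a flow, and it is nonempty because constant controls are admissible. By Theorem \ref{th:main}, the first bound in \eqref{eq:mom} holds uniformly on $\cR$. Give $\cR$ the weak-$*$ topology used in the proof of that theorem. The coefficients are continuous, $U$ is compact, and no mass escapes to infinity, so $\cR$ is compact.

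By \eqref{eq:fp}, the map $m\mapsto\langle\mu_T,\varphi\rangle$ is continuous into $L^2(\Omega)$ with its weak topology. Together with the moment bound, this shows that
\[
I(m',m):=\E\Big[\int_0^T\langle m_t,f(t,\cdot,\mu'_t,\cdot)\rangle\,dt+\langle\mu_T,h(\cdot,\mu'_T)\rangle\Big]
\]
is affine and continuous in $m\in\cR$, for each $m'\in\cR$.

(iii) The function $m\mapsto I(m,m)$ is convex. Let $m^n\to m$ be a minimizing sequence. By Mazur's lemma, we may replace it by convex combinations of its tails so that
\[
\langle\mu^n_t,\varphi\rangle\to\langle\mu_t,\varphi\rangle\quad\text{in }L^2(\PP\otimes(dt+\delta_T))
\]
for a countable dense set of $\varphi\in C_c^\infty(\R^d)$. The new sequence is still minimizing and still converges to $m$. By the moment bound, $\mathcal W_1(\mu^n_t,\mu_t)\to0$ in measure. Since the model is separated, $I(m^n,m^n)\to I(m,m)$.

(iv) We use Minty's argument \cite{Min}. Given $m^1,\dots,m^N\in\cR$, put $G_{ij}=I(m^i,m^j)-I(m^i,m^i)$. Monotonicity gives $G_{ij}+G_{ji}\le0$. By the minimax theorem, there is a probability vector $r$ with $\sum_jG_{ij}r_j\le0$ for all $i$. So the closed sets
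\[
\{m\in\cR:I(m',m)\le I(m',m')\},\qquad m'\in\cR,
\]
have the finite intersection property. Let $m$ belong to all of them. For $m''\in\cR$ and $m'=(1-z)m+zm''$ with $z\in(0,1]$, we get $I(m',m)\le I(m',m'')$. Letting $z\downarrow0$ gives $I(m,m)\le I(m,m'')$. Thus $m$ is a relaxed equilibrium.
\end{proof}

\begin{example}
Let $d=d_0=1$, $\nu=\delta_0$ and $U=\{-1,1\}$, and consider
\[
dX_t=u_t\,dW_t .
\]
There is no individual noise, but Assumption \ref{ass:rank} holds. The flow $m_t=N(0,t)\otimes\frac12(\delta_{-1}+\delta_1)$ belongs to $\cR$. By Theorem \ref{th:main}, some extension carries a process $u$ with values $\pm1$ such that, for every $t$, the integral $\int_0^tu_s\,dW_s$ is independent of the whole path of $W$. This control is optimal for
\[
f=\mathcal W_1(\mu,N(0,t))\wedge1,\qquad h=0 .
\]
Every optimal control has the deterministic flow $\mu_t=N(0,t)$, so the stochastic integral in \eqref{eq:fp} vanishes. The finite signed measure $\bar\gamma\mu_t$ then has zero derivative, and is therefore zero. This means that $\E[u_t\mid X_t,\cG_T]=0$ for a.e.\ $t$. Hence no control of the form $\alpha(\omega,t,X_t)$ is optimal, and in particular no feedback $\alpha(t,X_t,\mu_t)$ is.
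\end{example}

\begin{example}
The hypothesis on $\gamma$ in Theorem \ref{th:exist}(i) cannot be dropped. Let $d=2$, $d_0=1$, $\nu=\delta_0$ and $U=\{-1,1\}$, and write $(\xi^1_t,\xi^2_t)$ for the mean of $\mu_t$. Consider
\[
dX^1_t=dB^1_t+u_t\cos\xi^1_t\,dW_t,\qquad dX^2_t=u_t\,dt+dB^2_t,
\]
with
\[
f=\cos^2\xi^1+(|\xi^2|\wedge1),\qquad h=-(|\xi^1|^2\wedge4).
\]
Assumptions \ref{ass:rank} and \ref{ass:mf} hold. With $\bar u_t=\E[u_t\mid\cG_t]$, we have $d\xi^1=\bar u\cos\xi^1\,dW$ and $d\xi^2=\bar u\,dt$. The process $\xi^1$ never reaches a zero of the cosine, so $|\xi^1|<2$. By It\^o's isometry,
\[
J=\E\int_0^T\Big[(1-\bar u_t^2)\cos^2\xi^1_t+\Big(\Big|\int_0^t\bar u_s\,ds\Big|\wedge1\Big)\Big]dt .
\]
Deterministic controls that alternate rapidly between $-1$ and $1$ show that the infimum is $0$. Zero cost would require both $|\bar u|=1$ and $\bar u=0$ a.e., so there is no optimal control. The minimizing sequence makes the whole population switch at once. Its limit in law contains a new common noise, which Definition \ref{def:controls} does not allow.
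\end{example}

\section{Conclusion}

For bounded coefficients satisfying the rank condition, relaxed and ordinary controls produce the same flows of conditional laws in the weak formulation, even when the common volatility is controlled. Existence of an ordinary solution is thereby reduced to existence of a relaxed one, with no convexity in the control. Theorem \ref{th:exist} carries this out in four settings.

Two questions remain open here. We have shown that the rank condition is necessary only for volatilities that depend on the control alone, and a weaker condition may suffice when they depend on the state. Also, the feedback $\alpha$ comes from Choquet's theorem, and we have no explicit construction of it.

\end{document}
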